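# Polyak–Ruppert Inference with Score Filters of Zero or Infinite Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing stochastic scores through a stable finite-dimensional filter does not change the influence function of the Polyak–Ruppert average. The known proof cancels the long-run gain of the filter, which must be finite and nonsingular. We show that the conclusion survives when the gain is zero or infinite. It holds for transfer functions $(1-z)^{1-\nu}F(z)$ with $1/2<\nu<2$, where $F$ is any absolutely summable matrix filter with $F(1)$ nonsingular. Sample scores may be discontinuous and need only two moments. For stepsizes $t^{-\alpha}$ and a population remainder of order $1+\kappa$, the admissible range is $\nu/(1+\kappa)<\alpha<\nu$. Both endpoints are sharp, as is the restriction $\nu>1/2$. Under explicit conditions on the estimating equation, the expansion holds uniformly along the partial-sum path with no assumption on the trajectory. The results cover quantile regression with power-law memory, summable stepsizes, and Jacobians that violate the Hurwitz condition.

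## 1 Introduction

Averaged stochastic approximation attains the sandwich covariance $\Sigma=A^{-1}SA^{-\mathsf T}$, where $A$ is the Jacobian of the population score and $S$ is the score covariance at the target (Ruppert, 1988; Polyak & Juditsky, 1992). Theorem 3.4 of Anonymous (2027) extends this limit to nonsmooth scores processed by a stable finite-dimensional filter with nonsingular gain. That theorem assumes localization, a mean-square rate, a bounded filter state and a negligible remainder. These trajectory conditions are verified there for scalar momentum, and other filters are left open.

We ask whether the gain is needed at all. Fractional sums of past scores have infinite gain, and fractional differences have zero gain. Neither has a finite state, and the change of variables that turns momentum into perturbed stochastic gradient descent (SGD) is unavailable. We work instead with the recursion as an operator on sequences.

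First, we prove the common influence function for every filter order $\nu\in(1/2,2)$. The earlier theorem is the special case in which $\nu=1$ and the filter is rational.

Second, we remove the trajectory conditions. Under a sector condition on the Jacobian, convergence of the iterates alone gives the required rate. Under global drift conditions, even convergence need not be assumed. The expansion is then uniform along the path, without the maximal condition in Proposition C.8 of Anonymous (2027). At $\nu=1$, the drift condition used there for scalar momentum suffices for every absolutely summable filter.

Third, we show by explicit examples that the ranges of $\alpha$ and $\nu$ are sharp.

### 1.1 Related work

For unfiltered recursions, Fort (2015) proves limit theorems on the event of convergence. Lee et al. (2022; 2025) and Li et al. (2023) prove functional limits and use them for inference. Our contribution concerns the filter, and we claim no novelty for the functional limit of plain SGD.

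For averaged momentum, Tang et al. (2024) prove equivalence with SGD. More recent work treats constant stepsizes (Lee et al., 2026), finite-budget calibration (Suvorikova et al., 2026), and varying momentum with adaptive preconditioning (An & Huo, 2026). These algorithms all have a finite-dimensional state.

The algorithms closest to ours are the infinite-memory corner algorithms of Yarotsky (2025), whose corner exponent corresponds to $\nu\in(1,2)$. That work studies the loss of stationary algorithms on quadratic problems. We know of no earlier Polyak–Ruppert limit for $\nu\ne1$.

Several of our tools come from control theory. The sector in (4) is the stability region of Matignon (1996). Freezing slowly varying coefficients is classical, as are small-gain and passivity arguments (Zames, 1966). For convex problems we use a multiplier of Zames & Falb (1968), a technique applied to optimization by Lessard et al. (2016). Our splitting of $F$ is a truncated form of the Beveridge–Nelson decomposition (Phillips & Solo, 1992).

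Section 2 defines the recursion and Section 3 states the results. The appendix contains the proofs.

## 2 Methodology

Let $Z_1,Z_2,\dots$ be i.i.d. Let $G(\theta,z)\in\mathbb R^d$ be a measurable score, integrable for each $\theta\in\mathbb R^d$, with mean $g(\theta)$ and $g(\theta_\star)=0$. Put $\xi(\theta,z)=G(\theta,z)-g(\theta)$ and $\xi_t^\star=G(\theta_\star,Z_t)$. Euclidean and operator norms are written $|\cdot|$.

**Filters with unbounded memory.** For fixed real $d\times d$ matrices $H_j$ and $\eta_0>0$, consider
$$
\theta_t=\theta_{t-1}-\eta_t\Big(\sum_{j=0}^{t-1}H_jG_{t-j}+\iota_t\Big),\qquad G_t=G(\theta_{t-1},Z_t),\qquad \eta_t=\eta_0t^{-\alpha}. \tag{1}
$$
The initial data $\theta_0$ and $(\iota_t)$ are independent of the observations, and $\sum_t|\iota_t|<\infty$ almost surely. Write $e_t=\theta_t-\theta_\star$ and $\xi_t=\xi(\theta_{t-1},Z_t)$.

**Assumption 2.1.** *We have $1/2<\nu<2$, $0<\alpha<\nu$ and*
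$$
\sum_{j\ge0}H_jz^j=(1-z)^{1-\nu}F(z),\qquad F(z)=\sum_{j\ge0}F_jz^j,\qquad \sum_j|F_j|<\infty, \tag{2}
$$
*with $K=F(1)$ nonsingular.*

Throughout, $\beta=\alpha/\nu$. The filter of Anonymous (2027) has $H_j=PB^jC$ and $\iota_t=PB^tv_0$, where $B$ has spectral radius below one, so it has $\nu=1$. The gain $\lim_{z\uparrow1}\sum_jH_jz^j$ is zero when $\nu<1$ and infinite when $\nu>1$. The simplest example is $F=I$, for which $H_0=I$ and $H_j=H_{j-1}(j+\nu-2)/j$.

**From filtered updates to an operator equation.** As arguments of operators, sequences are indexed by $t\ge1$ and extended by zero. Let $L$ be the lag operator and $\Delta=1-L$. A power series acts on sequences by substituting $L$ for $z$. Set $a_t=1/\eta_t$ and $a'_t=a_{t+1}-a_t$, and define
$$
\mathcal Dx=\Delta^{\nu-1}(a\,\Delta x)=\Delta^\nu(ax)-\Delta^{\nu-1}L(a'x).
$$
With $\delta_s$ the unit sequence at time $s$, recursion (1) is equivalent to
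$$
\mathcal De+FG=\Delta^{\nu-1}f,\qquad f=a_1e_0\delta_1-\iota\in\ell^1. \tag{3}
$$
Near time $t$, the operator $\mathcal D$ resembles $(T\Delta)^\nu$ with $T=\eta_t^{-1/\nu}\asymp t^\beta$. The proof shows that sums of $\mathcal De$ over horizons much longer than $T$ are negligible, and deduces that $\sum_{t\le n}G_t=o_p(\sqrt n)$. This last relation does not involve the filter, and it determines the influence function.

## 3 Theoretical results

### 3.1 Common influence function

**Assumption 3.1.** *We have $g(\theta_\star+e)=Ae+r(e)$, with $A$ nonsingular and $|r(e)|=o(|e|)$ as $e\to0$. The covariance $S$ of $\xi_1^\star$ is finite, and $\mathbb E|\xi(\theta,Z_1)-\xi_1^\star|^2\to0$ as $\theta\to\theta_\star$.*

The *sector condition* is
$$
|\arg\lambda|<\pi(1-\nu/2)\quad\text{for every eigenvalue $\lambda$ of $KA$}. \tag{4}
$$
At $\nu=1$ it says that $-KA$ is Hurwitz. Under (4), define $\delta_\star>0$ by
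$$
1/\delta_\star=\sup\{|(sI+KA)^{-1}K|:\ s\in\mathbb C,\ |\arg s|\le\nu\pi/2\}.
$$
The next three assumptions are alternatives.

**Assumption 3.2 (local).** *Condition (4) holds, and $\theta_t\to\theta_\star$ almost surely.*

**Assumption 3.3 (global).** *For all $e$, we have $|g(\theta_\star+e)|\le C_g|e|$ and $\mathbb E|\xi(\theta_\star+e,Z_1)|^2\le C_g(1+|e|^2)$. In addition, one of the following holds.*

*(a) Condition (4) holds, and $|r(e)|\le\delta|e|$ for all $e$, with $\delta<\delta_\star$.*

*(b) $\nu\le1$, and $e^{\mathsf T}Kg(\theta_\star+e)\ge\mu|e|^2$ for all $e$, with $\mu>0$.*

*(c) $K$ is symmetric positive definite, and $g$ is the gradient of a strongly convex function.*

**Assumption 3.4 (given rate).** *Almost surely, $\theta_t$ eventually stays in a neighborhood $\mathcal U$ of $\theta_\star$ on which $\mathbb E|\xi(\theta,Z_1)|^2$ is bounded. Also, $\sum_{t\le n}|r(e_{t-1})|\mathbf 1\{\theta_{t-1}\in\mathcal U\}=o_p(\sqrt n)$, and $\mathbb E|e_t|^2=O(t^{-\varrho})$ for some*
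$$
\varrho>\max\{0,\ 2\beta-1,\ 1+2\alpha-2\nu\}.
$$

Let $b_n$ be a deterministic burn-in with $\limsup b_n/n<1$. Put $N_n=n-b_n$ and $\bar\theta_{n,b}=N_n^{-1}\sum_{t=b_n+1}^n\theta_t$, and write $\bar\theta_n$ for the full average.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.1 hold.*

*(i) Under Assumption 3.2 or 3.3, $\sum_{t\le n}|e_t|^2=O_p(n^{1-\beta})$ and*
$$
\max_{k\le n}\Big|\sum_{t\le k}\{e_t+A^{-1}\xi_t^\star+A^{-1}r(e_{t-1})\}\Big|=o_p(\sqrt n). \tag{5}
$$
*Hence the uniform expansion*
$$
\max_{k\le n}\Big|\sum_{t\le k}(e_t+A^{-1}\xi_t^\star)\Big|=o_p(\sqrt n) \tag{6}
$$
*holds if and only if $\max_{k\le n}|\sum_{t\le k}r(e_{t-1})|=o_p(\sqrt n)$. It holds when $r\equiv0$. It also holds when $|r(e)|=O(|e|^{1+\kappa})$ as $e\to0$, with $\kappa\in(0,1]$ and $\alpha>\nu/(1+\kappa)$.*

*(ii) If either (6) or Assumption 3.4 holds, then*
$$
\sqrt{N_n}(\bar\theta_{n,b}-\theta_\star)=-A^{-1}\frac1{\sqrt{N_n}}\sum_{t=b_n+1}^n\xi_t^\star+o_p(1)\ \xrightarrow{d}\ \mathcal N_d(0,\Sigma). \tag{7}
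$$

At $\nu=1$, Assumption 3.4 follows from the hypotheses of Theorem 3.4 in Anonymous (2027). Part (ii) therefore contains that theorem, and it needs no bound on the filter state. Assumption 3.3(b) is the drift condition used there for scalar momentum.

Orders $\nu>1$ allow $\alpha>1$, so the stepsizes may be summable. Orders $\nu<1$ allow Jacobians outside the Hurwitz region. For example, let $G(\theta,Z)=A\theta-Z$, where $Z$ has finite variance and $A$ is a planar rotation through an angle $\phi$ with $\pi/2\le|\phi|<3\pi/4$. Then (6) holds from every starting point with $F=I$, any $\nu\in(1/2,\,2-2|\phi|/\pi)$ and any $\alpha\in(0,\nu)$. The angle $\pi/2$ corresponds to a bilinear game.

### 3.2 Feasible inference and quantile regression

**Corollary 3.6.** *In the setting of Theorem 3.5(i), suppose (6) holds. Then $n^{-1/2}\sum_{t\le\lfloor n\cdot\rfloor}e_t$ converges weakly in $D([0,1];\mathbb R^d)$ to Brownian motion with covariance $\Sigma$. If $u^{\mathsf T}\Sigma u>0$, then*
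$$
\frac{\sqrt n\,u^{\mathsf T}(\bar\theta_n-\theta_\star)}{\big[n^{-2}\sum_{k\le n}k^2\{u^{\mathsf T}(\bar\theta_k-\bar\theta_n)\}^2\big]^{1/2}}\xrightarrow{d}\frac{W(1)}{\big[\int_0^1\{W(s)-sW(1)\}^2ds\big]^{1/2}},
$$
*where $W$ is standard Brownian motion. Moreover, $N_n^{-1}\sum_{t=b_n+1}^nG_tG_t^{\mathsf T}\xrightarrow{p}S$.*

Thus the random-scaling intervals of Lee et al. (2022) remain valid, as do Wald intervals based on any consistent estimator of $A$.

For quantile regression at level $q\in(0,1)$, write $Z=(X,Y)$. Suppose the population quantile equation has a root $\theta_\star$ with $|\theta_\star|<\rho$, where $\rho$ is known. Use the score
$$
G(\theta,Z)=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-q\}+(1-\rho/|\theta|)_+\,\theta.
$$
The second term vanishes near the target, so it changes neither $A$ nor $S$.

**Corollary 3.7.** *Suppose $\mathbb E|X|^3<\infty$ and $\mathbb EXX^{\mathsf T}$ is positive definite. Suppose the conditional density of $Y$ given $X$ is positive, bounded and Lipschitz in $y$, with nonrandom constants. Let Assumption 2.1 hold with $K$ symmetric positive definite and $\alpha>\nu/2$. Then (6), (7) and Corollary 3.6 hold for every initialization and every $\eta_0>0$.*

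### 3.3 Sharpness of the ranges

**Proposition 3.8.** *Let $d=1$, $\theta_\star=0$, $\iota=0$ and $G(\theta,Z)=g(\theta)+Z$, with $Z$ standard normal.*

*(a) Let Assumption 2.1 hold with $K>0$. Take $\theta_0=0$, $\kappa\in(0,1]$ and $g(\theta)=\theta+\frac12\int_0^{|\theta|}\min(u^\kappa,1)\,du$. If $\alpha\le\nu/(1+\kappa)$, then for some $c>0$, with probability tending to one,*
$$
\bar\theta_n+\frac1n\sum_{t\le n}Z_t\le-c\,n^{-\beta(1+\kappa)/2}.
$$
*Hence the expansion in (7) fails for $b_n=0$.*

*(b) Let (2) hold with $0<\nu<2$, and take $g(\theta)=\theta$ and $\theta_0=0$. If $\alpha\ge\nu$, then (6) fails.*

*(c) Take $F=1$, $g(\theta)=\theta$, $0<\alpha<\nu\le1/2$ and $\eta_0\le\nu$. Then the expansion in (7) with $b_n=0$ holds for at most one deterministic $\theta_0$.*

Parts (a) and (b) apply to every scalar filter of the given order with $K>0$. At the remaining boundary, $\nu=2$, the sector (4) is empty.

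## 4 Concluding remarks

The influence function of the average does not depend on the filter having a finite nonzero gain. The order $\nu$ determines the admissible stepsizes and the stability sector, while the limiting covariance stays fixed.

A direct implementation of an infinite-memory filter stores past scores, and we do not analyze compressed implementations. We also prove no converse to (4) and no finite-sample bounds.

## A Theoretical supplement

Take $\theta_\star=0$. Write $\langle x,y\rangle_n=\sum_{t\le n}x_t^{\mathsf T}y_t$ and $\|x\|_n^2=\langle x,x\rangle_n$. For a power series, $\|\cdot\|_\infty$ is its supremum on the open unit disc, and $\|\cdot\|_{\ell^p}$ is the norm of its coefficients.

### A.1 Preliminary kernel bounds

Parseval's identity, applied to $x$ truncated at $n$, gives $\|\Phi x\|_n\le\|\Phi\|_\infty\|x\|_n$. If $\Phi$ is bounded and scalar, with real coefficients and $\operatorname{Re}\Phi\ge-\delta$, it also gives $\langle\Phi x,x\rangle_n\ge-\delta\|x\|_n^2$.

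The $j$th coefficient of $(1-z)^s$ is $O((1+j)^{-1-s})$. In particular, $\Delta^{\nu-1}$ maps $\ell^1$ into $\ell^2$ when $\nu>1/2$.

**Lemma A.1.** *Let $0<\nu<2$ and $p(z)=(\ell^{-1}\sum_{i=0}^{\ell-1}z^i)^2$ for an integer $\ell\ge1$. The $j$th coefficients of $p\Delta^{\nu-1}$ and $p\Delta^{\nu-2}$ are bounded in absolute value by $C(\ell+j)^{-\nu}$ and $C(\ell+j)^{1-\nu}$, respectively. Also, $\|p\Delta^\nu\|_{\ell^1}\le C\ell^{-\nu}$.*

*Proof.* The coefficients of $p$ form a probability distribution on $[0,2\ell)$. For $j>4\ell$, multiplication by $p$ averages coefficients with indices in $[j/2,j]$, which gives all three bounds on that range.

For $j\le4\ell$, write the three series as $\Delta^{\nu-2}$ times $\Delta p$, $p$ and $\Delta^2p$. The coefficients of $\Delta^{\nu-2}$ up to index $4\ell$ have absolute sum $O(\ell^{2-\nu})$. Those of $\Delta p$ and $p$ are bounded by $\ell^{-2}$ and $\ell^{-1}$, and $\|\Delta^2p\|_{\ell^1}=4\ell^{-2}$. ∎

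Fix $c>0$. For real $\tau\ge1$, put
$$
T=(\tau^\alpha/\eta_0)^{1/\nu}\asymp\tau^\beta,\qquad \sigma(z)=\{T(1-z)\}^\nu,\qquad Q=(c+\sigma)^{-1}.
$$
Since $|\arg\sigma|\le\nu\pi/2<\pi$, we have $|Q|\le C/(1+|\sigma|)$. This bound, together with integration over the unit circle, gives
$$
\|Q\Delta^s\|_\infty\le CT^{-s}\ \ (0\le s\le\nu),\qquad \|Q\|_{\ell^2}\le CT^{-1/2},\qquad \|Q\Delta^{\nu-1}\|_{\ell^2}\le CT^{1/2-\nu}. \tag{8}
$$
The last two bounds use $\nu>1/2$. The function $zF(z)$ is continuous on the closed disc and equals $K$ at $1$, so
$$
\|Q(FL-K)\|_\infty\to0\quad\text{as }\tau\to\infty. \tag{9}
$$

### A.2 Freezing the stepsize

Fix a real $\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(u-j)^2=1$. For $0<h\le1/2$ and $j\ge0$, set
$$
\chi(s)=\varphi(h^{-1}\log s),\qquad \tau_j=e^{jh},\qquad \chi_j(t)=\chi(t/\tau_j),
$$
with $\chi(s)=0$ for $s\le0$. Then $\sum_j\chi_j(t)^2=1$ for $t\ge1$, and $\chi_j$ is supported in $(e^{-h}\tau_j,e^h\tau_j)\subset(\tau_j/2,2\tau_j)$.

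Let $T_j,\sigma_j,Q_j$ correspond to $\tau_j$, and define the Hilbert seminorm
$$
[w]_n^2=\sum_j\|Q_j\chi_jw\|_n^2\le C\|w\|_n^2.
$$
By (8), $[\delta_t]_n\le Ct^{-\beta/2}$. Summability of $F$ then gives $[F(u\delta_t)]_n\le Ct^{-\beta/2}|u|$ for $u\in\mathbb R^d$. Orthogonality therefore yields, for square-integrable martingale differences $\zeta_t$,
$$
\mathbb E[F\zeta]_n^2\le C\sum_{t\le n}t^{-\beta}\,\mathbb E|\zeta_t|^2. \tag{10}
$$

**Lemma A.2.** *Given $\varepsilon>0$, there is $h$ such that the following holds for all large $m$. If $x$ and $v$ vanish before time $m$ and $w=\mathcal Dx+FLv$, then for all $n$,*
$$
\Big(\sum_j\|\chi_jx+Q_j\chi_j(Kv-cx)\|_n^2\Big)^{1/2}\le[w]_n+\varepsilon(\|x\|_n+\|v\|_n).
$$

*Proof.* Only indices with $\tau_j\ge m/2$ contribute. Constants that depend on $h$ are written $C_h$. We first show that, for some $\gamma>0$,
$$
\|Q_j\{\chi_j\mathcal Dx-\Delta^\nu(\chi_jax)\}\|_n\le C_h\tau_j^{-\gamma}\|x\|_n. \tag{11}
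$$
Drop the index from $\tau_j,T_j,Q_j$. By causality we may assume that $x$ vanishes after $\min(n,2\tau)$. The expression in braces equals
$$
(\chi_j\Delta^\nu-\Delta^\nu\chi_j)(ax)-\chi_j\Delta^{\nu-1}L(a'x).
$$

*Step 1: the commutator.* Write $\chi(s)=\int\hat\chi(u)e^{ius}du$, where $\hat\chi$ is rapidly decreasing. Let $E_u$ be multiplication by $e^{iut/\tau}$, which is an isometry. For any power series $\Phi$,
$$
\chi_j\Phi(L)=\int\hat\chi(u)\,\Phi(e^{iu/\tau}L)E_u\,du. \tag{12}
$$
On the unit disc,
$$
|(1-e^{iu/\tau}z)^\nu-(1-z)^\nu|\le C|u/\tau|^\nu+C\mathbf 1\{\nu>1\}|u/\tau|\,|1-z|^{\nu-1}.
$$
Since $\|ax\|_n\le CT^\nu\|x\|_n$, (8) and (12) bound the commutator's contribution to (11) by $C_h\{(T/\tau)^\nu+T/\tau\}\|x\|_n$.

*Step 2: the stepsize increment.* Split $x$ at time $\tau/4$. For the early part, every relevant coefficient of $\Delta^{\nu-1}$ is $O(\tau^{-\nu})$. By Cauchy–Schwarz, this part contributes at most
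$$
C\tau^{1/2-\nu}\Big(\sum_{t\le\tau}t^{2\alpha-2}\Big)^{1/2}\|x\|_n\le C(\tau^{1/2-\nu}+\tau^{\alpha-\nu})\sqrt{\log2\tau}\,\|x\|_n.
$$
For the late part, $\|a'x\|_n\le C\tau^{\alpha-1}\|x\|_n$.

If $\nu<1$, only lags up to $2\tau$ occur, so $\chi_j\Delta^{\nu-1}$ has norm $O(\tau^{1-\nu})$. The contribution is at most $C\tau^{\alpha-\nu}\|x\|_n$.

If $\nu\ge1$, use $|1-e^{iu/\tau}z|^{\nu-1}\le|1-z|^{\nu-1}+|u/\tau|^{\nu-1}$. By (8) and (12), $Q\chi_j\Delta^{\nu-1}$ has norm at most $C_hT^{1-\nu}$. The contribution is at most $C_h(T/\tau)\|x\|_n$.

Since $\nu>1/2$ and $\alpha<\nu$, this proves (11).

*Step 3: summation over scales.* On the support of $\chi_j$, we have $|a_t/T_j^\nu-1|\le Ch$. The function $Q_j\sigma_j=1-cQ_j$ is uniformly bounded, so
$$
\|Q_j\Delta^\nu(\chi_jax)-(1-cQ_j)\chi_jx\|_n\le Ch\|\chi_jx\|_n.
$$
Next, $\sum_j|\chi_j(t+i)-\chi_j(t)|^2\le C_h\min(1,i/t)^2$. Minkowski's inequality gives
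$$
\Big(\sum_j\|(\chi_jFL-FL\chi_j)v\|_n^2\Big)^{1/2}\le C_h\sum_i|F_i|\min\Big(1,\frac{i+1}m\Big)\|v\|_n.
$$
Combine these two bounds with (9) and (11). In the norm of the statement, $Q_j\chi_jw$ differs from $\chi_jx+Q_j\chi_j(Kv-cx)$ by at most $\{Ch+o(1)\}(\|x\|_n+\|v\|_n)$. Here $o(1)\to0$ as $m\to\infty$ with $h$ fixed, since $\sum_j\tau_j^{-2\gamma}<\infty$. Choose $h$ first and then $m$. ∎

### A.3 A deterministic stability estimate

Call a map $\tilde g$ *admissible* if $|\tilde g(u)|\le C_g|u|$ and one of (a)–(c) in Assumption 3.3 holds for $\tilde g$, with remainder $\tilde r(u)=\tilde g(u)-Au$.

**Proposition A.3.** *For admissible $\tilde g$, there are $c,h,m,C$ such that $\mathcal Dx+FL\tilde g(y)=w$ implies, for all $n$,*
$$
\|x\|_n\le C\big([w]_n+\|x-y\|_n+\|x\|_m+\|y\|_m\big). \tag{13}
$$

*Proof. Step 1: reduction.* Deleting the terms of $x$ and $y$ before time $m$ changes $w$ by a sequence of $\ell^2$ norm at most $C_m(\|x\|_m+\|y\|_m)$. We may therefore assume that those terms vanish. Put
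$$
u^j=\chi_jy,\qquad v^j=\chi_j\{K\tilde g(y)-cy\},\qquad d^j=u^j+Q_jv^j,\qquad \Theta^2=\sum_j\|d^j\|_n^2.
$$
For $\varepsilon\le1$, Lemma A.2 gives
$$
\Theta\le[w]_n+C\|x-y\|_n+(1+C_g)\varepsilon\|y\|_n.
$$
It suffices to prove $\|y\|_n\le C_0\Theta$ for large $m$, with $C_0$ independent of $h$ and $m$. A small choice of $\varepsilon$ then gives (13).

*Step 2: case (a).* Take $c=1$. Then $d^j=Q_j(\sigma_j+KA)u^j+Q_jK\chi_j\tilde r(y)$, so
$$
u^j=(1+\sigma_j)(\sigma_j+KA)^{-1}d^j-(\sigma_j+KA)^{-1}K\chi_j\tilde r(y).
$$
By (4), both multipliers are analytic on the disc. The first is uniformly bounded, and the second is bounded by $1/\delta_\star$. Hence $\|y\|_n\le C\Theta+(\delta/\delta_\star)\|y\|_n$.

*Step 3: case (b).* Take $c=\mu/2$. For a constant $C_1$,
$$
\sum_j\langle u^j,v^j\rangle_n\ge\frac\mu2\|y\|_n^2,\qquad \sum_j\|v^j\|_n^2\le C_1^2\|y\|_n^2. \tag{14}
$$
Since $\nu\le1$, we have $\operatorname{Re}Q_j\ge0$, and so $\langle u^j,v^j\rangle_n\le\langle d^j,v^j\rangle_n$. This gives $\|y\|_n\le2C_1\Theta/\mu$.

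*Step 4: a multiplier for case (c).* Multiply $x,y,w$ by $K^{-1/2}$, replace $F$ by $K^{-1/2}FK^{-1/2}$, and replace $\tilde g$ by $K^{1/2}\tilde g(K^{1/2}\cdot)$. This reduces the problem to $K=I$. Let $\mu$ be the resulting modulus of strong convexity, and take $c=\mu/2$. Then (14) holds, and Step 3 covers $\nu\le1$.

Suppose $\nu>1$. Choose $B$ with $B\cos\{(\nu-1)\pi/2\}\ge c^{-1/\nu}$. For $\operatorname{Re}s\ge0$,
$$
\operatorname{Re}\{(1+Bs)(c+\bar s^{\,\nu})\}\ge c-|s|^\nu+B|s|^{\nu+1}\cos\{(\nu-1)\pi/2\}\ge0.
$$
Thus $(1+Bs)/(c+s^\nu)$ has nonnegative real part. It also vanishes at infinity, so dividing it by $1+\vartheta s$ changes it by a uniformly vanishing amount as $\vartheta\downarrow0$.

We can therefore fix $\vartheta\in(0,B)$ such that, with $s=T_j(1-z)$,
$$
M_j=\frac{1+Bs}{1+\vartheta s}\qquad\text{satisfies}\qquad \operatorname{Re}(M_jQ_j)\ge-\frac\mu{8C_1^2}.
$$
Since $|M_j|\le B/\vartheta$ and $u^j=d^j-Q_jv^j$,
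$$
\sum_j\langle M_ju^j,v^j\rangle_n\le\frac B\vartheta C_1\Theta\|y\|_n+\frac\mu8\|y\|_n^2. \tag{15}
$$

*Step 5: convexity.* Write $\tilde g(u)-cu=\nabla V(u)$, where $V$ is convex and $0\le V(u)\le C|u|^2$. Convexity gives $\nabla V(y_t)^{\mathsf T}(y_t-y_{t-i})\ge V(y_t)-V(y_{t-i})$. Also, $|\chi_j(t)-\chi_j(t-i)|\le C_hi/\tau_j$. Therefore
$$
\langle(1-L^i)u^j,v^j\rangle_n\ge\sum_{t\le n}\chi_j(t)^2\{V(y_t)-V(y_{t-i})\}-\frac{C_hi}{\tau_j}\|y\|_n^2\ge-\frac{C'_hi}{\tau_j}\|y\|_n^2.
$$
The last inequality shifts the index in the second sum and uses $0\le V(u)\le C|u|^2$.

Now $M_j=1+(B/\vartheta-1)(1-P_j)$, where $P_j=\{1+\vartheta T_j(1-z)\}^{-1}$ generates a probability distribution with mean $\vartheta T_j$. Average the last display over this distribution and use (14). The left side of (15) is then at least
$$
\Big(\frac\mu2-C_h\sum_{\tau_j\ge m/2}\frac{T_j}{\tau_j}\Big)\|y\|_n^2\ge\frac\mu4\|y\|_n^2
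$$
for large $m$. Hence $\|y\|_n\le8BC_1\Theta/(\mu\vartheta)$. ∎

**Lemma A.4.** *Under (4), the causal operator $R=(\mathcal D+FLA)^{-1}$ satisfies $\|Rw\|_n\le C\|w\|_n$ and $|(Rw)_n|\le Cn^{-\gamma}\|w\|_n$ for some $\gamma>0$.*

*Proof.* The operator $\mathcal D+FLA$ is lower triangular with diagonal $a_tI$. So $R$ exists and $\|Rw\|_k\le C_m\|w\|_k$ for $k\le m$. Proposition A.3 with $\tilde g(u)=Au$ gives the first bound.

Let $x=Rw$, so that also $\|\mathcal Dx\|_n\le C\|w\|_n$. Take $\tau=n$ and $\hat x=ax/a_n$. The definition of $\mathcal D$ gives
$$
\hat x=Q(c\hat x+\mathcal Dx)+Q\Delta^{\nu-1}L(a'x).
$$
Evaluate this at time $n$, and apply (8) and Cauchy–Schwarz:
$$
|x_n|\le C\{T^{-1/2}+T^{1/2-\nu}\max(1,n^{\alpha-1})\}\|w\|_n.
$$
Since $T^{1/2-\nu}n^{\alpha-1}\asymp T^{1/2}/n$, each term decays polynomially. ∎

### A.4 Proof of Theorem 3.5

Steps 1–3 use Assumption 3.2 or 3.3. In these cases we condition on the initial data and treat them as deterministic. The conclusions in probability then transfer by dominated convergence.

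Condition (4) holds in each of these cases. Under 3.3(b), the eigenvalues of $KA$ have positive real part. Under 3.3(c), $A$ is symmetric positive definite, so they are positive. Below, $O(1)$ denotes an almost surely finite bound that does not depend on $n$.

*Step 1: the energy bound.* Under Assumption 3.3, set $\tilde g=g$ and $\hat\xi=\xi$.

Under Assumption 3.2, choose a ball about zero on which $|r(u)|\le\delta_\star|u|/2$ and $\mathbb E|\xi(u,Z_1)|^2$ is bounded. Set $\tilde g=g$ on the ball and $\tilde g(u)=Au$ outside it. Set $\hat\xi_t=\xi_t$ when $e_{t-1}$ lies in the ball, and $\hat\xi_t=0$ otherwise. Almost surely, these changes affect finitely many terms.

In both cases $\tilde g$ is admissible, and (3) becomes
$$
\mathcal De+FL\tilde g(e)=-F\hat\xi+w^0,\qquad w^0\in\ell^2\text{ almost surely}. \tag{16}
$$
Proposition A.3 gives $\|e\|_n\le C([F\hat\xi]_n+\|w^0\|_{\ell^2}+\|e\|_m)$.

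In the local case, $\sup_t\mathbb E|\hat\xi_t|^2<\infty$. In the global case, $w^0$ is deterministic and every $e_t$ is square integrable by induction. Then (10) gives
$$
\mathbb E\|e\|_n^2\le C+C\sum_{t\le n}t^{-\beta}(1+\mathbb E|e_{t-1}|^2).
$$
Absorbing the late terms into the left side yields $\mathbb E\|e\|_n^2=O(n^{1-\beta})$. Thus, in both cases,
$$
\|e\|_n\le C[F\hat\xi]_n+O(1),\qquad \mathbb E[F\hat\xi]_n^2=O(n^{1-\beta}). \tag{17}
$$
This proves the first assertion of (i).

*Step 2: score variation.* The martingale differences $D_t=\hat\xi_t-\xi_t^\star$ satisfy
$$
\sum_{t\le n}\mathbb E|D_t|^2=o(n). \tag{18}
$$
In the local case, their conditional second moments are bounded and tend to zero almost surely. In the global case, those moments are at most $\varepsilon+C_\varepsilon|e_{t-1}|^2$ for every $\varepsilon>0$, and Step 1 applies. Summation by parts in (18) also gives $\sum_{t\le n}t^{-\beta}\mathbb E|D_t|^2=o(n^{1-\beta})$.

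*Step 3: comparison with a linear recursion.* Fix a small $\varepsilon>0$. Truncate and center $\xi_t^\star$ to obtain bounded i.i.d. vectors $\zeta_t$ with mean zero and $\mathbb E|\xi_t^\star-\zeta_t|^2\le\varepsilon^2$. Put $x'=-RF\zeta$ and $x=e-x'$. Lemma A.4, Hoeffding's inequality and the Borel–Cantelli lemma give $x'_t\to0$ almost surely.

Choose $\rho_1>0$ such that $|\tilde r(u)|\le\varepsilon|u|$ for $|u|\le2\rho_1$. Set $y_t=x_t$ if $|e_t|\le\rho_1$, and $y_t=e_t$ otherwise. By (16),
$$
\mathcal Dx+FL\tilde g(y)=-F(\hat\xi-\zeta)+w^0+FL\{\tilde g(y)-\tilde g(e)+Ax'\}.
$$
The term in braces is $\tilde r(x_t)-\tilde r(e_t)$ when $|e_t|\le\rho_1$, and $Ax'_t$ otherwise. Once $|x'_t|\le\varepsilon\rho_1$, it is bounded by $C\varepsilon(|e_t|+|x_t|)$, and $|x_t-y_t|\le\varepsilon|e_t|$. Proposition A.3 gives
$$
\|x\|_n\le C[F(\hat\xi-\zeta)]_n+C\varepsilon(\|e\|_n+\|x\|_n)+O(1),
$$
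with $C$ independent of $\varepsilon$. Absorb the term in $\|x\|_n$, and use (10), (17) and Step 2. We obtain random variables $U_n$ with
$$
\|e-x'\|_n\le U_n+O(1),\qquad \limsup_n n^{\beta-1}\mathbb EU_n^2\le C\varepsilon^2. \tag{19}
$$

This has two consequences. First, for late $t$, $|e_t|>\rho_1$ implies $|e_t|\le2|x_t|$. Hence $\|r(e)\|_n\le\varepsilon\|e\|_n+C\|x\|_n+O(1)$. Since $\varepsilon$ is arbitrary,
$$
\|r(e)\|_n=o_p(n^{(1-\beta)/2}). \tag{20}
$$

Second, let $\psi_1,\dots,\psi_n$ be deterministic scalar sequences, possibly depending on $n$, with $\max_k\|\psi_k\|_n=O(n^{\beta/2})$. Then
$$
\max_{k\le n}\Big|\sum_{t\le n}\psi_k(t)e_t\Big|=o_p(\sqrt n). \tag{21}
$$
Indeed, by Lemma A.4, each coordinate of $\sum_t\psi_k(t)x'_t$ is a linear form in $\zeta$ with coefficient norm $O(n^{\beta/2})$. Hoeffding's inequality and a union bound show that the maximum over $k$ is $O_p(n^{\beta/2}\sqrt{\log n})$. The contribution of $e-x'$ is at most $Cn^{\beta/2}\|e-x'\|_n$. Apply (19) and let $\varepsilon\downarrow0$.

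*Step 4: facts valid under all three assumptions.* Call an array *negligible* if its maximum norm over $k\le n$ is $o_p(\sqrt n)$. Take $\ell=\lceil n^\beta\rceil$ and $p$ as in Lemma A.1. The polynomial $\bar p=(1-p)/(1-z)$ has degree below $2\ell$ and coefficients in $[0,1]$.

Under Assumption 3.4, put $\hat\xi_t=\xi_t\mathbf 1\{\theta_{t-1}\in\mathcal U\}$. Then (18) holds by bounded convergence in probability. In all three cases, Doob's inequality now shows that $\Delta^{-1}(\xi-\xi^\star)$ is negligible. Since $\ell=o(n)$, Donsker's theorem shows that $\xi$ and $\bar p\xi=(1-p)\Delta^{-1}\xi$ are negligible.

The sequences $e$ and $r(e)$ are negligible by (17) and (20), or directly by Assumption 3.4. Hence $G$ is negligible.

Finally, $\sum_tt^{\alpha-\nu-1/2}|e_t|<\infty$ almost surely. Under Assumption 3.4, a tail of this series has finite mean because $\varrho>1+2\alpha-2\nu$. In the other cases, the $i$th dyadic block is at most $C2^{i(\alpha-\nu)}\|e\|_{2^i}$. These bounds are summable by (17), because
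$$
\alpha-\nu+(1-\beta)/2=-(1-\beta)(\nu-1/2)<0.
$$
Kronecker's lemma gives
$$
k^{1-\nu}\sum_{t\le k}t^{\alpha-1}|e_t|=o(\sqrt k)\quad\text{almost surely}. \tag{22}
$$

*Step 5: removing the filter.* Let $\Gamma=\Delta^{-1}G$ be the sequence of cumulative scores. Write $F=F^{(1)}+\Delta F^{(2)}$, where
$$
F^{(1)}(z)=\sum_{j\le J}F_j+\sum_{j>J}F_jz^j
$$
and $F^{(2)}$ is a polynomial. For a large fixed $J$, $F^{(1)}$ is close to $K$ in $\ell^1$. A Neumann series then gives an absolutely summable inverse $\Phi$.

Thus $\Gamma=\Phi(F\Gamma-F^{(2)}G)$. Using $\Gamma=\bar pG+p\Gamma$ and (3), we obtain
$$
\Gamma=\bar pG-\Phi p\Delta^{-1}\mathcal De+\Phi p\Delta^{\nu-2}f-\Phi pF^{(2)}G.
$$
The last term is negligible by Step 4. The preceding term is $O(1+n^{1-\nu})$ on $[1,n]$, so it is negligible too.

Next, $p\Delta^{-1}\mathcal De=p\Delta^{\nu-1}(ae)-p\Delta^{\nu-2}L(a'e)$. At time $k$, Lemma A.1 bounds the two coefficients of $e_t$ by
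$$
Ct^\alpha(\ell+k-t)^{-\nu}\qquad\text{and}\qquad Ct^{\alpha-1}(\ell+k-t)^{1-\nu}.
$$
For $t>(k+\ell)/2$, the second bound is dominated by the first. The remaining terms of the second kind total at most $C(k+\ell)^{1-\nu}\sum_{t\le k+\ell}t^{\alpha-1}|e_t|$, which is negligible by (22).

Since $G=ALe+Lr(e)+\xi+g(e_0)\delta_1$, we conclude that
$$
\Gamma=A\bar pLe+\bar pLr(e)-\Phi\Psi+\text{a negligible array}. \tag{23}
$$
Here $\Psi_k=\sum_{t\le k}\psi_k(t)e_t$, with deterministic weights satisfying $|\psi_k(t)|\le Ct^\alpha(\ell+k-t)^{-\nu}$.

*Step 6: part (i).* We have $\|\psi_k\|_n\le Cn^\alpha\ell^{1/2-\nu}=O(n^{\beta/2})$ and $\|\bar p\|_{\ell^2}=O(n^{\beta/2})$. By (21), $\Psi$ and $\bar pLe$ are negligible. By (20) and Cauchy–Schwarz, so is $\bar pLr(e)$. Hence $\Gamma$ is negligible. Now
$$
\Gamma_k=A\sum_{t\le k}e_t+A(e_0-e_k)+\sum_{t\le k}\{r(e_{t-1})+\xi_t\}, \tag{24}
$$
and Step 4 gives (5).

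Suppose $|r(u)|\le C|u|^{1+\kappa}$ near zero. In the local case this bound applies to all late iterates. In the global case it extends to all $u$ by linear growth. Hölder's inequality gives
$$
\sum_{t\le n}|r(e_{t-1})|\le Cn^{(1-\kappa)/2}\|e\|_n^{1+\kappa}+O(1)=O_p(n^{1-\beta(1+\kappa)/2}).
$$
This is $o_p(\sqrt n)$ when $\alpha>\nu/(1+\kappa)$.

*Step 7: part (ii).* Suppose Assumption 3.4 holds. Each lower bound on $\varrho$ is less than $\beta$, so we may assume $\varrho\le\beta<2\alpha$. A fixed initial segment contributes $O(1)$ to $\Psi_k$, uniformly in $k$. After deleting that segment,
$$
\max_{k\le n}\mathbb E|\Psi_k|\le Cn^{\alpha-\varrho/2}\sum_{j\le n}(\ell+j)^{-\nu}\le C(n^{\beta-\varrho/2}+n^{1+\alpha-\nu-\varrho/2})\log n=o(\sqrt n).
$$
Also, $\mathbb E|(\bar pLe)_n|=O(n^{\beta-\varrho/2})=o(\sqrt n)$. Localization gives $\sum_{t\le n}|r(e_{t-1})|=o_p(\sqrt n)$. So (23) yields $\Gamma_n=o_p(\sqrt n)$, and (24) yields
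$$
\sum_{t\le n}(e_t+A^{-1}\xi_t^\star)=o_p(\sqrt n).
$$
The same relation follows from (6). It implies that the sum up to $b_n\le n$ is also $o_p(\sqrt n)$. Subtract the two sums, use $N_n\asymp n$, and apply the central limit theorem to obtain (7). ∎

### A.5 Proofs for inference and quantile regression

*Proof of Corollary 3.6.* The functional limit follows from (6) and Donsker's theorem. Put $X_n(s)=n^{-1/2}u^{\mathsf T}\sum_{t\le\lfloor ns\rfloor}e_t$. The numerator of the pivot is $X_n(1)$, and the square of its denominator is
$$
\int_0^1\{X_n(s)-\lfloor ns\rfloor X_n(1)/n\}^2ds.
$$
The continuous mapping theorem gives the stated limit.

By (17) and (18), $\sum_{t\le n}|G_t-\xi_t^\star|^2=o_p(n)$. Cauchy–Schwarz and the law of large numbers then give the covariance limit. ∎

*Proof of Corollary 3.7.* The mean of the first term of the score has Jacobian $\mathbb E\{f_{Y\mid X}(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}$. This matrix is symmetric, positive definite, bounded and Lipschitz in $\theta$. It is therefore uniformly positive definite on $|\theta|\le2\rho$.

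The second term is the Lipschitz gradient of the convex function $(|\theta|-\rho)_+^2/2$, whose Hessian is at least $I/2$ on $|\theta|\ge2\rho$. Hence $g$ is the Lipschitz gradient of a strongly convex function, with a quadratic remainder at the target.

The centered score has second moment at most $\mathbb E|X|^2$. It is continuous in quadratic mean by dominated convergence. Apply Theorem 3.5 with Assumption 3.3(c) and $\kappa=1$. ∎

### A.6 Proof of Proposition 3.8

*Part (a).* Since $1/2\le g'\le3/2$, Assumptions 3.1 and 3.3(c) hold. Take $\ell=\lceil n^\beta\rceil$ and apply $p$ to (3), in which $f=0$:
$$
pFZ=-p\Delta^\nu(ae)+p\Delta^{\nu-1}L(a'e)-pFLg(e).
$$
By Lemma A.1,
$$
\sum_{k\le n}|(pFZ)_k|\le C\sum_{t\le n}|e_t|+C(\ell^{1-\nu}+n^{1-\nu})\log n\sum_{t\le n}t^{\alpha-1}|e_t|.
$$
Dyadic Cauchy–Schwarz and $\mathbb E\|e\|_n^2=O(n^{1-\beta})$ show that the last sum is $O_p(n^{\alpha-\beta/2})$. The second term on the right is therefore $o_p(n^{1-\beta/2})$.

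The sum of the first $4\ell$ coefficients of $pF$ tends to $K$. So, for large $n$ and $k\ge4\ell$, the Gaussian variable $(pFZ)_k$ has variance at least $K^2/(8\ell)$. The left side thus has mean at least $cn^{1-\beta/2}$. It is a $C\sqrt n$-Lipschitz function of $(Z_1,\dots,Z_n)$, so its variance is $O(n)$ by the Gaussian Poincaré inequality.

It follows that $n^{-1}\sum_{t\le n}|e_t|\ge c'n^{-\beta/2}$ with probability tending to one. The remainder $r$ is even, convex and increasing on $[0,\infty)$. On this event, Jensen's inequality gives $\sum_{t\le n}r(e_t)\ge c''n^{1-\beta(1+\kappa)/2}$. The exponent is at least $1/2$, and $r(e_n)=o_p(\sqrt n)$. The claim follows from (5).

*Part (b).* Suppose (6) holds. Then $\Delta^{-1}(e+Z)$ is negligible, and so is $\Gamma=L\Delta^{-1}(e+Z)+Z$. Take $\ell=\lfloor n/4\rfloor$. Since $a\Delta e=-\Delta^{2-\nu}F\Gamma$, Lemma A.1 with order $2-\nu$ gives
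$$
\{p(a\Delta e)\}_n=o_p(n^{\nu-3/2}). \tag{25}
$$
Let $w_t=p_{n-t}a_t$, where $p_j$ are the coefficients of $p$, extended by zero. These weights are supported in $[n/2,n]$, and their maximum is of order $n^{\alpha-1}$. Their second differences have absolute sum $O(n^{\alpha-2})$. Summing by parts twice gives
$$
\{p(a\Delta e)\}_n=-\sum_{t\le n}(w_t-w_{t+1})Z_t+o_p(n^{\alpha-3/2}).
$$
The Gaussian sum has standard deviation at least $n^{-1/2}\max_tw_t\ge cn^{\alpha-3/2}$. This contradicts (25) when $\alpha\ge\nu$.

*Part (c).* Two runs on the same data differ by their initial difference times a deterministic sequence $x$. By (3),
$$
\Delta^\nu(ax)-\Delta^{\nu-1}L(a'x)+Lx+\delta_1=a_1\Delta^{\nu-1}\delta_1. \tag{26}
$$
The coefficients of $\Delta^{\nu-1}$ are positive. Those of $\Delta^\nu$ are negative after the constant term, and begin with $-\nu$. Thus $x_1=1-\eta_0\ge0$, and by induction
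$$
a_tx_t\ge(\nu a_{t-1}-1)x_{t-1}\ge0.
$$
Apply $\Delta^{-2}$ to (26), evaluate at time $n$, and discard the nonpositive second term. This gives
$$
cn^{2-\nu}\le C(n^{1-\nu+\alpha}+n)\Big(1+\sum_{t\le n}x_t\Big).
$$
Since $\alpha<\nu\le1/2$, we have $\sum_{t\le n}x_t\ge c'n^{1-\nu}\ge c'\sqrt n$ for large $n$. Two runs with distinct initial values therefore cannot both satisfy the expansion in (7). ∎
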